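# Single-Commodity Fan Graph Flows Can Be Realized at Half Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fan graph of Köhler, Langkau, and Skutella is a time-expanded relaxation of flows over time with inflow-dependent transit times. We ask how much the clock must be slowed down before an *arbitrary* flow in this graph can be carried out in the original network. For a single commodity, with storage allowed at nodes, the optimal factor is 2. More generally, $\beta$ times the flow can be sent in $1+\beta$ times the time, simultaneously at all nodes and all moments, and this trade-off is tight. On arcs with continuous transit time functions, the resulting flow can be chosen first-in-first-out.

As a consequence, the optimal time factor for approximate earliest arrival flows with one sink is exactly 2, for any number of sources. The previous upper bound, for one source, was 4. For the quickest $s$-$t$-flow problem with piecewise constant transit time functions, we show that the worst-case gaps of the relaxation and of temporally repeated flows are both exactly $\mathrm e/(\mathrm e-1)$.

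*Subject classifications:* Networks/graphs: flow algorithms. Transportation: network models.

## 1 Introduction

A plan for routing traffic or evacuating a region specifies more than a completion time. It says how much flow has left each origin and reached each destination at every moment. If the plan is computed in a simplified model of congestion, one would like to know how much of this timetable survives in a more accurate model.

**The fan graph.** For constant transit times, Ford and Fulkerson [9] reduce flows over time to static flows in a time-expanded network. Following Carey and Subrahmanian [5], Köhler, Langkau, and Skutella [13] consider transit times that depend on the current rate of inflow. They replace each arc by a bundle of arcs with constant transit times. The result is the *bow graph*, and its time expansion is the *fan graph*. Both are relaxations, because flow entering an arc at one instant may split among several transit times.

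It is shown in [13] that the relaxation loses at most a factor of 2 for the quickest $s$-$t$-flow problem. The proof turns one particular optimal solution into a temporally repeated flow. An example shows that temporally repeated flows can lose a factor of $\mathrm e^{1/\mathrm e}$. Hall, Langkau, and Skutella [12] prove that the quickest flow problem is NP-hard in this model. They also introduce a stronger relaxation, which gives a fully polynomial time approximation scheme (FPTAS) even for several commodities. These results concern the completion time only.

**Earliest arrival flows.** An earliest arrival flow maximizes the amount that has reached the sink at all times simultaneously. For constant transit times such flows exist, as shown by Gale [10]; see Baumann and Skutella [2] for several sources. Baumann and Köhler [1] observe that they need not exist for flow-dependent transit times. They therefore ask for a flow that delivers by time $\alpha\theta$ as much as any flow can deliver by time $\theta$. For one source they prove that $\alpha=4$ suffices, and they give a smaller constant lower bound. Approximation in time and in value for several sinks and constant transit times is studied by Groß et al. [11].

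**Our results.** We ask whether every flow in the fan graph can be replayed in slow motion in the original network. Throughout, flow may be stored at nodes, and transit time functions are non-decreasing and left-continuous, as in [13].

- Every single-commodity flow in the fan graph can be realized at half speed, with the same total amount on every arc. More generally, $\beta$ times the flow can be realized with slowdown $1+\beta$ (Theorem 1). This is optimal for every $\beta>0$ (Theorem 2).
- For one sink and $0<\beta\le1$, one can always deliver by time $\alpha\theta$ a $\beta$-fraction of the optimum for time $\theta$, for all $\theta$ at once, if and only if $\alpha\ge1+\beta$ (Theorem 3). In particular, the optimal constant in the inflow-dependent problem of [1] is 2.
- For quickest $s$-$t$-flows with step functions as transit times, the relaxation and the class of temporally repeated flows both have worst-case gap $\mathrm e/(\mathrm e-1)\approx1.582$ (Theorem 4). This does not compete with the ratio of the FPTAS in [12]. It determines the exact quality of the two tools used in [13].

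The restriction to one commodity is necessary. With $k$ commodities, no slowdown smaller than $k$ suffices in general (Proposition 1).

**Related techniques.** We describe an arc by one family of inequalities. They are the one-arc case of cuts over time (see [15]) and form a maximum service curve in the sense of network calculus [14]. Our construction uses the min-plus convolution of that theory, which has also been applied to other road traffic models [7]. The constant $\mathrm e/(\mathrm e-1)$ is familiar from selfish flows over time with queues [3, 6], and averaging over time windows, used in Section 5, is a standard device in [8, 12].

Section 2 fixes notation. Section 3 contains the realization theorem and the matching lower bound. Sections 4 and 5 treat earliest arrival flows and quickest flows, and Section 6 lists open questions.

## 2 Preliminaries

**Flows over time.** Let $G=(V,E)$ be a directed graph. Each arc $e$ has a finite capacity $u_e>0$ and a non-decreasing, left-continuous transit time function $\tau_e:[0,u_e]\to[0,\infty)$. A *flow over time* $f$ consists of measurable functions $f_e:[0,\infty)\to[0,u_e]$. Flow entering $e$ at time $\xi$ leaves it at time $\xi+\tau_e(f_e(\xi))$. The cumulative inflow and outflow of $e$ are thus
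$$
F_e^+(\theta)=\int_0^\theta f_e(\xi)\,d\xi,\qquad
F_e^-(\theta)=\int_{\{\xi\,:\,\xi+\tau_e(f_e(\xi))\le\theta\}}f_e(\xi)\,d\xi .
$$
The flow has *time horizon* $T$ if $F_e^-(T)=F_e^+(\infty)$ for all $e$. It is *first-in-first-out* (FIFO) on $e$ if $\xi+\tau_e(f_e(\xi))$ is non-decreasing on $\{\xi:f_e(\xi)>0\}$.

The *excess* of a node $v$ is
$$
\mathrm{ex}_f(v,\theta)=\sum_{e\text{ entering }v}F_e^-(\theta)-\sum_{e\text{ leaving }v}F_e^+(\theta).
$$
We express all requirements at nodes through excesses. Flow conservation with storage at $v$ means $\mathrm{ex}_f(v,\theta)\ge0$ for all $\theta$. Supplies with release dates and demands with deadlines are lower bounds on excesses as well.

**The bow graph and the fan graph.** We omit the index $e$ when discussing a single arc. Suppose that $\tau$ is a step function with values $\tau_1<\dots<\tau_\ell$ on the intervals $(x_{i-1},x_i]$, where $0=x_0<\dots<x_\ell=u$. In the bow graph $G^B$ of [13], the arc is replaced by bows with constant transit times $\tau_1,\dots,\tau_\ell$. Their inflow rates $g_1,\dots,g_\ell$ must satisfy
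$$
g_1(\theta)+\dots+g_i(\theta)\le x_i\qquad(i=1,\dots,\ell).
$$
Every static flow in the fan graph is a flow over time in $G^B$ with piecewise constant rates. Every flow over time in $G$ is also a flow over time in $G^B$.

We also use the *lane graph* $G^L$, in which the $i$th bow is an ordinary arc of capacity $x_i-x_{i-1}$. A flow in $G^L$ is a flow in $G^B$. Conversely, a flow in $G^B$ can be repacked by filling the fastest lanes first. This preserves cumulative inflows and does not decrease cumulative outflows.

**Relaxed flows.** For a general function $\tau$ and $\lambda\ge0$, put
$$
r(\lambda)=\max\big(\{0\}\cup\{x\in(0,u]:\tau(x)\le\lambda\}\big),\qquad R(\lambda)=\int_0^\lambda r(z)\,dz .
$$
The maximum exists by left-continuity. For $0<x\le u$ we have
$$
\tau(x)\le\lambda\iff x\le r(\lambda). \tag{1}
$$
In particular, $r$ is non-decreasing and right-continuous.

Call a pair of non-decreasing functions $A,B:[0,\infty)\to[0,\infty)$ *admissible* if $A$ is continuous, $A(0)=0$, and
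$$
B(\theta)\le A(\sigma)+R(\theta-\sigma)\qquad\text{for all }0\le\sigma\le\theta. \tag{2}
$$
A *relaxed flow* $g$ assigns an admissible pair $(A_e,B_e)$ to every arc. Its excesses and time horizon are defined as above, with $A_e,B_e$ in place of $F_e^+,F_e^-$.

**Observation 1.** *The cumulative inflows and outflows of a flow over time in $G$ or in $G^B$ form a relaxed flow. The maximum amount that can cross a single arc by time $T$ is $R(T)$ in either model.*

*Proof.* Flow that enters at time $\xi$ and leaves by time $\theta$ has transit time at most $\theta-\xi$. In both models, its rate is at most $r(\theta-\xi)$. Integrating over $\xi\in[\sigma,\theta]$ gives (2). The resulting bound $R(T)$ is attained by the rate $r(T-\xi)$ for $\xi\in[0,T]$. □

Decreasing $\tau$ only increases $R$. Hence a fan graph built from step functions that round the true transit times upward also yields relaxed flows for the true transit times.

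## 3 Realizing Relaxed Flows

### 3.1 The Construction on One Arc

Fix an arc, an admissible pair $(A,B)$, and $\beta>0$. In this subsection and the next, let $\alpha=1+\beta$.

The basic pattern is a ramp that starts at time $\alpha\sigma$ and uses rate $r(\lambda)$ at time $\alpha\sigma+\beta\lambda$. By then it has sent $\beta R(\lambda)$ units, and all of them arrive by time $\alpha(\sigma+\lambda)$. We start one ramp for every $\sigma$, at height $\beta A(\sigma)$, and follow the lower envelope:
$$
F(\theta):=\beta\cdot\min\{A(\sigma)+R(\lambda)\ :\ \sigma,\lambda\ge0,\ \alpha\sigma+\beta\lambda=\theta\}. \tag{3}
$$
Let $(\sigma(\theta),\lambda(\theta))$ be the minimizer with the largest $\lambda$, and put
$$
\eta(\theta):=\theta+\lambda(\theta)=\alpha\big(\sigma(\theta)+\lambda(\theta)\big).
$$
Set $f(\theta):=F'(\theta)$ if $\theta>0$ and the derivative exists, and $f(\theta):=0$ otherwise.

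**Lemma 1.** *The function $f$ takes values in $[0,u]$, and for all $T\ge0$ its cumulative inflow and outflow satisfy*
$$
F^+(\alpha T)\le\beta A(T),\qquad F^-(\alpha T)\ge\beta B(T). \tag{4}
$$

*Proof.* We have $F(0)=0$. Scaling down a minimizer shows that $F$ is non-decreasing. Keeping $\sigma(\theta)$ fixed and varying $\lambda$ gives
$$
F(\theta+h)-F(\theta)\le\beta\Big(R\big(\lambda(\theta)+h/\beta\big)-R\big(\lambda(\theta)\big)\Big)
\qquad\text{for }h\ge-\beta\lambda(\theta). \tag{5}
$$
Thus $F$ is Lipschitz with constant $u$, so $0\le f\le u$ and $F^+=F$. The choice $\lambda=0$ in (3) proves the first inequality in (4).

Letting $h\downarrow0$ in (5) yields $f(\theta)\le r(\lambda(\theta))$. By (1), flow entering at time $\theta$ leaves by time $\eta(\theta)$.

Fix $T$. We claim that
$$
\eta(\theta)>\alpha T\quad\Longrightarrow\quad F(\theta)\ge\beta B(T). \tag{6}
$$
Write $\sigma=\sigma(\theta)$ and $\lambda=\lambda(\theta)$, so that $\sigma+\lambda>T$. If $\sigma\le T$, then (2) gives
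$$
A(\sigma)+R(\lambda)\ge A(\sigma)+R(T-\sigma)\ge B(T).
$$
If $\sigma>T$, then $A(\sigma)\ge A(T)\ge B(T)$. This proves (6).

Let $\theta_T:=\inf\{\theta:\eta(\theta)>\alpha T\}$, which is finite since $\eta(\theta)\ge\theta$. By (6) and continuity, $F(\theta_T)\ge\beta B(T)$. All flow entering before $\theta_T$ leaves by time $\alpha T$. This proves the second inequality. □

The construction uses neither $B$ nor any other arc, and $F(\theta)$ depends only on the values of $A$ up to time $\theta/\alpha$.

### 3.2 Restoring the FIFO Property

When the envelope switches to a later ramp, the rate drops and flow may overtake. We remove this effect by pausing and then sending at a higher rate.

**Lemma 2.** *If $\tau$ is continuous, then some FIFO inflow $\tilde f:[0,\infty)\to[0,u]$ satisfies (4).*

*Proof.* Since $A$, $R$, and $F$ are continuous, limits of minimizers in (3) are minimizers. Hence $\lambda(\cdot)$ and $\eta$ are upper semicontinuous, and we can define
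$$
H(\theta):=\max_{0\le\xi\le\theta}\eta(\xi),\qquad U:=\{\theta:\eta(\theta)<H(\theta)\}.
$$
The set $U$ does not contain $0$. It is open, since $\xi<\theta$ and $\eta(\xi)>\eta(\theta)$ imply the same two inequalities for all points near $\theta$.

Let $(a,b)$ be a component of $U$, and let $\theta\in(a,b)$. A point $\xi\le\theta$ attaining $H(\theta)$ lies outside $U$, so $\xi\le a$. Thus $H=H(a)$ on $(a,b)$. As $\eta(\theta)\ge\theta$, we also get $b\le H(a)<\infty$.

The function $\rho(\theta):=r(H(\theta)-\theta)$ satisfies $\rho(\theta)\ge r(\lambda(\theta))\ge f(\theta)$. For each component $(a,b)$ we can therefore choose $c\in[a,b]$ with
$$
\int_c^b\rho(\theta)\,d\theta=F(b)-F(a).
$$
Set $\tilde f=0$ on $(a,c]$ and $\tilde f=\rho$ on $(c,b)$. Outside $U$, set $\tilde f=f$.

The cumulative inflow $\tilde F$ equals $F$ outside $U$. On $(a,c]$ it equals $F(a)$, and on $(c,b)$ it equals $F(b)-\int_\theta^b\rho\le F(\theta)$. Hence $\tilde F\le F$, and the first inequality in (4) holds.

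We have $H\le\alpha T$ to the left of $\theta_T$ and $H>\alpha T$ to its right. Since $H$ is locally constant on $U$, it follows that $\theta_T\notin U$. Thus $\tilde F(\theta_T)=F(\theta_T)\ge\beta B(T)$. Because $\tilde f\le\rho$, flow entering at a time $\theta<\theta_T$ leaves by $H(\theta)\le\alpha T$. This proves the second inequality.

It remains to check the FIFO property. Let $x=\tilde f(\theta)>0$ and $\mu=H(\theta)-\theta$. If $\mu>0$, then $x$ is at least the left limit $r(\mu-)$. On $U$ this holds because $x=r(\mu)$. Outside $U$ we have $\mu=\lambda(\theta)$, and it follows by letting $h\uparrow0$ in (5).

By (1), $\tau(x)\le\min\{\mu,\tau(u)\}$. Suppose the inequality is strict. Then $\mu>0$, and continuity gives $x'\in(x,u]$ with $\tau(x')<\mu$. This implies $x'\le r(\mu-)\le x$, a contradiction. So flow entering at time $\theta$ leaves exactly at time $\min\{H(\theta),\theta+\tau(u)\}$, which is non-decreasing in $\theta$. □

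### 3.3 The Realization Theorem

We now apply the construction to all arcs independently.

**Theorem 1.** *Let $g$ be a relaxed flow, for instance a single-commodity flow in the fan graph, and let $\beta>0$. There is a flow over time $f$ with inflow-dependent transit times such that*
$$
\mathrm{ex}_f\big(v,(1+\beta)\theta\big)\ \ge\ \beta\,\mathrm{ex}_g(v,\theta)\qquad\text{for all }v\in V,\ \theta\ge0 .
$$
*If $g$ has time horizon $T$, then $f$ has time horizon $(1+\beta)T$ and sends exactly $\beta$ times as much through every arc. Moreover:*

*(i) The flow $f$ can be chosen FIFO on all arcs with continuous transit time functions.*

*(ii) If all $\tau_e$ are step functions, all $A_e$ are explicitly given piecewise linear functions, and the data are rational, then $f$ can be computed in polynomial time.*

*Proof.* Use Lemma 1 on each arc, or Lemma 2 where required for (i). Summing (4) over the arcs at $v$ gives the inequality for the excess. If $g$ has time horizon $T$, then
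$$
F_e^+(\infty)\le\beta A_e(\infty)=\beta B_e(T)\le F_e^-\big((1+\beta)T\big)\le F_e^+(\infty),
$$
so equality holds throughout.

In case (ii), the minimum in (3) is attained where $\sigma$ is a breakpoint of $A$ or $\lambda$ is a breakpoint of $R$, counting $0$ as a breakpoint. Thus $F$ is the lower envelope of polynomially many line segments and rays. □

For $\beta=1$, any timetable of supplies and demands that can be met in the fan graph can be met in $G$ once all release dates and deadlines are doubled. There may be any number of sources and sinks, and linear arc costs are preserved.

The constant is smaller for the power functions commonly used for roads.

**Corollary 1.** *Let $d\ge1$, and suppose that $\tau_e(x)=a_e+c_ex^d$ with $a_e,c_e\ge0$ for all arcs. Put $\alpha_d=(d+1)\,d^{-d/(d+1)}$; for example, $\alpha_4<1.65$. For every relaxed flow $g$ there is a FIFO flow $f$ with $\mathrm{ex}_f(v,\alpha_d\theta)\ge\mathrm{ex}_g(v,\theta)$ for all $v$ and $\theta$.*

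*Proof.* Consider one arc. By (2), $B$ vanishes on $[0,a]$, and $(A,B(\cdot+a))$ is admissible for the function $cx^d$. Apply Lemma 2 to this pair with $\beta=d$. Replace the resulting rate $\tilde f(\theta)$ by $\omega\tilde f(\theta/\omega^d)$, where $\omega=d^{-1/(d+1)}\le1$.

This multiplies all entry and exit times by $\omega^d$ and all amounts by $\omega^{d+1}=1/d$. After restoring the delay $a$, we have $F^+(\alpha_d\theta)\le A(\theta)$ and $F^-(\alpha_d\theta+a)\ge B(\theta+a)$. Since $\alpha_d\ge1$, it follows that $F^-(\alpha_d\theta)\ge B(\theta)$ for all $\theta$. □

### 3.4 Lower Bounds

On a single arc, the pair $A(\theta)=u\theta$, $B(\theta)=R(\theta)$ is admissible. For a step function it comes from the flow that saturates all lanes. Already this flow needs the full slowdown, even if overtaking is allowed.

**Theorem 2.** *Let $\beta>0$ and $0<\alpha<1+\beta$. On an arc of capacity 1 with $\tau(x)=x^\beta$, no flow over time satisfies $F^-(\alpha\theta)\ge\beta R(\theta)$ for all $\theta\in[0,1]$. The same holds for the step function $\tau(x)=\lceil Nx^\beta\rceil/N$ if the integer $N$ is sufficiently large.*

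*Proof.* Put $q=1+1/\beta$. Since $\alpha<1+\beta$, we can choose $\kappa<1$ and then $\delta\in(0,1)$ with
$$
\kappa\beta\alpha^{-q}\ln(1/\delta)>1+\beta(1+\beta)^{-q}\ln(1/\delta). \tag{7}
$$
For $\tau(x)=x^\beta$ we have $R(\theta)=\theta^q/q$ on $[0,1]$. For the step function, $R(\theta)\ge(\theta-1/N)^q/q$ on $[1/N,1]$. So in both cases, for large $N$, we have $R(\theta)\ge\kappa\theta^q/q$ on $[\delta,1]$ and $\tau(x)\ge x^\beta$.

Suppose that $f$ has the stated property. Then
$$
J:=\int_{\alpha\delta}^{\alpha}q\,T^{-q-1}F^-(T)\,dT\ \ge\ \kappa\beta\alpha^{-q}\ln(1/\delta).
$$
On the other hand, exchanging the order of integration gives
$$
J\le\int_0^\alpha\frac{f(\xi)}{M(\xi)^q}\,d\xi,\qquad\text{where }M(\xi):=\max\{\alpha\delta,\ \xi+f(\xi)^\beta\}.
$$
As $f(\xi)\le M(\xi)^{q-1}$, the integrand is at most $1/(\alpha\delta)$. Thus $[0,\alpha\delta]$ contributes at most 1.

For $\xi>0$, the function $x\mapsto x(\xi+x^\beta)^{-q}$ is maximal at $x^\beta=\xi/\beta$, where it equals $\beta(1+\beta)^{-q}/\xi$. Thus $[\alpha\delta,\alpha]$ contributes at most $\beta(1+\beta)^{-q}\ln(1/\delta)$. This contradicts (7). □

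With several commodities, the transit time depends on their total inflow rate. The analogue of Theorem 1 would have to preserve the timetable of each commodity.

**Proposition 1.** *Let $0<\alpha<k$. On the bow graph of a suitable single arc there is a $k$-commodity flow, with cumulative functions $A_i,B_i$, such that no flow on the arc itself satisfies $F_i^+(\alpha\theta)\le A_i(\theta)$ and $F_i^-(\alpha\theta)\ge B_i(\theta)$ for all $i$ and $\theta$.*

*Proof.* Let $M$ be large, let $x_i=\tau_i=M^i$ for $i=1,\dots,k$, and put $W=M^{k+1}$. Commodity $i$ saturates lane $i$ during $[0,W)$. Its total amount is $D_i\ge(1-1/M)x_iW$.

A flow with the stated properties sends these amounts by time $\alpha W(1+1/M)\le2\alpha W$. The total time spent on the arc by commodity $i$ is
$$
\int_0^\infty(F_i^+-F_i^-)\le\alpha\int_0^\infty(A_i-B_i)=\alpha\tau_iD_i .
$$
Hence at most $\alpha D_i/M$ of its units enter while the total rate exceeds $x_i$. At most $2\alpha Wx_i/M$ units enter while the total rate is at most $x_{i-1}$. So the total rate lies in $(x_{i-1},x_i]$ for a duration of at least $W(1-(3\alpha+1)/M)$.

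These $k$ sets of times are disjoint. Therefore $\alpha(1+1/M)\ge k(1-(3\alpha+1)/M)$, which fails for large $M$. □

## 4 Earliest Arrival Flows

Let $t$ be the only sink. Each node $v\ne t$ has a supply $b_v\in[0,\infty]$, and $b_t=0$. A flow or relaxed flow is *feasible* if $\mathrm{ex}(v,\theta)\ge-b_v$ for all $v$ and $\theta$.

Let $p(\theta)$ be the supremum of $\mathrm{ex}_f(t,\theta)$ over all feasible flows over time $f$ in $G$. Since flows can be delayed, $p$ is non-decreasing. A feasible flow $f$ is an *$(\alpha,\beta)$-earliest arrival flow* if
$$
\mathrm{ex}_f(t,\alpha\theta)\ge\beta\,p(\theta)\qquad\text{for all }\theta\ge0.
$$
The problem of [1] corresponds to $\beta=1$ and one source of unlimited supply.

We use two known facts about networks with constant transit times, one sink, finite supplies, and rational data.

- (a) A $(1,1)$-earliest arrival flow exists; see [2].
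- (b) A $(1+\epsilon,1)$-earliest arrival flow with piecewise constant rates can be computed in time polynomial in the input size and $1/\epsilon$ [8].

**Lemma 3.** *There is a feasible relaxed flow $g$ with $\mathrm{ex}_g(t,\theta)\ge p(\theta)$ for all $\theta$.*

*Proof.* For a positive integer $n$, define
$$
r_e^n(\lambda)=\frac1n\left\lceil n\,r_e\!\left(\frac{\lfloor n\lambda\rfloor+1}{n}\right)\right\rceil,
\qquad b_v^n=\min\left\{n,\frac{\lceil nb_v\rceil}{n}\right\}.
$$
Then $r_e(\lambda)\le r_e^n(\lambda)\le r_e(\lambda+1/n)+1/n$. Hence the integrals $R_e^n$ converge pointwise to $R_e$.

The function $r_e^n$ has finitely many jumps, where we count $r_e^n(0)$ as a jump at $0$. Replace $e$ by one lane for each jump, with the position of the jump as transit time and its height as capacity. By (a), this network has a $(1,1)$-earliest arrival flow $g^n$ for the supplies $b^n$.

Fix $\theta$. For all sufficiently large $n$, every feasible flow in $G$, with its inflows stopped at time $\theta$, respects the supplies $b^n$. Since $r_e^n\ge r_e$, it can be packed into the lanes without delaying any flow. Hence $\mathrm{ex}_{g^n}(t,\theta)\ge p(\theta)$ for large $n$.

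Let $A_e^n,B_e^n$ be the cumulative inflow and outflow of $g^n$ on the lanes of $e$. The functions $A_e^n$ are Lipschitz with constant $u_e+1$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which each of them converges locally uniformly to some $A_e$. Put
$$
B_e(\theta)=\min_{0\le\sigma\le\theta}\big(A_e(\sigma)+R_e(\theta-\sigma)\big).
$$
These pairs form a relaxed flow $g$. By Observation 1, $B_e^n(\theta)\le A_e^n(\sigma)+R_e^n(\theta-\sigma)$ for every $\sigma\le\theta$, so $\limsup_nB_e^n(\theta)\le B_e(\theta)$. Therefore
$$
\mathrm{ex}_g(v,\theta)\ge\limsup_n\mathrm{ex}_{g^n}(v,\theta)
$$
for all $v$ and $\theta$. The right-hand side is at least $-b_v$, and at least $p(\theta)$ for $v=t$. □

**Theorem 3.** *Consider networks with inflow-dependent transit times, storage at nodes, one sink, and any number of sources. Let $0<\beta\le1$.*

*(i) If $\alpha\ge1+\beta$, every instance has an $(\alpha,\beta)$-earliest arrival flow. It can be chosen FIFO on all arcs with continuous transit time functions.*

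*(ii) If $\alpha<1+\beta$, some instance with a single arc has no such flow.*

*(iii) For step functions, finite supplies, and rational data, a $(2+\epsilon,1)$-earliest arrival flow can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* For (i), apply Theorem 1 to the relaxed flow of Lemma 3. The result is feasible because $-\beta b_v\ge-b_v$. This settles $\alpha=1+\beta$, and larger $\alpha$ follow from the monotonicity of $p$.

For (ii), take the arc of Theorem 2 with supply 1 at its tail. By Observation 1, $p=R$ on $[0,1]$.

For (iii), apply (b) with $\epsilon/2$ to $G^L$, whose optimum at time $\theta$ is at least $p(\theta)$. Then use Theorem 1(ii) with $\beta=1$. □

Thus a single evacuation plan is within a factor of 2 of the optimal time for every number of evacuees. Part (ii) also shows that, without extra time, no positive fraction of the optimal amount can be guaranteed at all moments.

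## 5 The Exact Gap for Quickest Flows

A smaller factor suffices when there is one source and only the completion time matters. Let all transit time functions be step functions, let $t$ be reachable from $s$, and let $D>0$. Denote by $T^B$ and $\overline T$ the infimal time horizons for sending $D$ units from $s$ to $t$ in $G^B$ and in $G$.

Let $T^R$ be the corresponding infimum over the *temporally repeated* flows of [13]. Such a flow is given by a static flow $y$ in $G$ with a path decomposition. It feeds each path $P$ at rate $y_P$ until time $T-\sum_{e\in P}\tau_e(y_e)$. The inflow rate of an arc never exceeds $y_e$, and flow that crosses it in less than $\tau_e(y_e)$ time waits at its head for the remainder.

Clearly $T^B\le\overline T\le T^R$. Put $\gamma=\mathrm e/(\mathrm e-1)$. The algorithm of [13] rounds the optimal static flow for the horizon $T^B$. We apply the same rounding to all smaller horizons and keep the best result.

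**Lemma 4.** *We have $T^R\le\gamma T^B$. For fixed $\epsilon>0$, a temporally repeated flow with time horizon at most $(\gamma+\epsilon)T^B$ can be found in strongly polynomial time.*

*Proof.* By the theorem of Ford and Fulkerson [9] (see [15] for continuous time), the maximum flow value with horizon $\lambda$ in $G^L$, and hence in $G^B$, is
$$
Q(\lambda)=\max_y\Big(\lambda|y|-\sum_a\tau_ay_a\Big).
$$
Here $y$ ranges over the static $s$-$t$-flows in $G^L$. Choose a maximizer $y^\lambda$ for each $\lambda$, and put $m(\lambda)=|y^\lambda|$. The function $Q$ is convex, and $m(\lambda)$ is a subgradient at $\lambda$. So $m$ is non-decreasing, and
$$
\int_0^{T^B}m(\lambda)\,d\lambda=Q(T^B)-Q(0)=D. \tag{8}
$$

Every $s$-$t$-path in the support of $y^\lambda$ has transit time at most $\lambda$, since otherwise removing flow from it would improve the objective. Let $y_e$ be the total flow of $y^\lambda$ on the lanes of $e$. If $y_e>0$, one of the lanes in use has transit time at least $\tau_e(y_e)$. Hence every $s$-$t$-path $P$ in the support of $(y_e)_{e\in E}$ satisfies $\sum_{e\in P}\tau_e(y_e)\le\lambda$. The temporally repeated flow therefore delivers $D$ units by time $\lambda+D/m(\lambda)$, where $D/0=\infty$.

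Let $T^*$ be the infimum of these times over $\lambda\in[0,T^B]$. If $T^*>T^B$, then $m(\lambda)\le D/(T^*-\lambda)$, and (8) gives
$$
1\le\ln\frac{T^*}{T^*-T^B}.
$$
So $T^*\le\gamma T^B$ in any case.

For the algorithm, compute $T^B$ by the strongly polynomial method of [4]. Then try $\lambda=jT^B/N$ for $j=0,\dots,N$, where $N=\lceil1/\epsilon\rceil$. Each trial is one minimum cost flow computation. Since $m$ is non-decreasing, rounding $\lambda$ up to this grid costs at most $\epsilon T^B$. □

**Lower bounds.** Let $\tau(x)=\max\{0,\gamma-1/x\}$ for $0<x\le1/(\gamma-1)$, and $\tau(0)=0$. Then $r(\lambda)=1/(\gamma-\lambda)$ on $[0,1]$, so $R(1)=1$. Let $\tau^s=\lceil N\tau\rceil/N$. For $0\le L\le\gamma$ and all rates $x$,
$$
x\big(L-\tau^s(x)\big)\le\frac L\gamma\,x\big(\gamma-\tau(x)\big)\le\frac L\gamma. \tag{9}
$$

Consider an $s$-$t$-path of $n$ arcs, each with capacity $1/(\gamma-1)$ and transit time function $\tau^s/n$. Let $D=1$. The function $Q$ does not depend on $n$. Since $\tau^s\le\tau+1/N$, Observation 1 applied to $n=1$ shows that $T^B\le1+1/N$.

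For $n=1$, the same observation gives $\overline T=T^B$, while (9) gives $T^R\ge\gamma$. Subdividing the arc leaves the optimum of the relaxation unchanged, but it slows down the true flow.

**Lemma 5.** *For this path, $\overline T\ge\dfrac{\gamma}{1+\gamma/\sqrt n}-\dfrac1{\sqrt n}$.*

*Proof.* Consider a flow of value 1 with time horizon $T$. Put $w=1/\sqrt n$, $L=T+w$, and $\Delta=L/n$. We may assume $L\le\gamma$, since otherwise $T$ satisfies the bound. Extend all cumulative functions by zero to negative times.

Define windows $W_i=[i\Delta-w,\,i\Delta]$ for $i=0,\dots,n$. For the $i$th arc, let $I_i$ be the average of $F_i^+$ over $W_{i-1}$, and let $O_i$ be the average of $F_i^-$ over $W_i$. Then $I_1=0$ and $O_n=1$. Flow conservation gives $I_{i+1}\le O_i$. Thus
$$
1\le\sum_{i=1}^n(O_i-I_i). \tag{10}
$$

Let $\varphi(z)$ be $1$ for $z\le0$, $0$ for $z\ge w$, and linear in between. A unit of flow entering arc $i$ at rate $x$ at time $(i-1)\Delta-w+z$ contributes
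$$
\varphi\big(z+\tau^s(x)/n-\Delta\big)-\varphi(z)
$$
to $O_i-I_i$. This is at most $\max\{0,L-\tau^s(x)\}/(nw)$, and it is positive only if $0<z<w+\Delta$. Multiplying by $x$, integrating over $z$, and using (9), we obtain
$$
O_i-I_i\le\frac{w+\Delta}{nw}\cdot\frac L\gamma .
$$
With (10), this yields $\gamma\le(1+\Delta/w)L\le(1+\gamma/\sqrt n)(T+1/\sqrt n)$. □

Letting $N$ and $n$ grow gives the main result of this section.

**Theorem 4.** *Over all instances of the quickest $s$-$t$-flow problem with storage at nodes and non-decreasing step functions as inflow-dependent transit times,*
$$
\sup\frac{\overline T}{T^B}\;=\;\sup\frac{T^R}{\overline T}\;=\;\sup\frac{T^R}{T^B}\;=\;\frac{\mathrm e}{\mathrm e-1}.
$$

## 6 Concluding Remarks

For one commodity, any static flow algorithm may be run on the fan graph, and formula (3) turns its output into a true flow at half speed. The factor 2 is the exact price of preserving a whole timetable. The exact price of preserving only the completion time of an $s$-$t$-flow is $\mathrm e/(\mathrm e-1)$.

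Several questions remain open. For quickest transshipments with several terminals and a common deadline, Theorems 1 and 4 place the gap of the fan graph between $\mathrm e/(\mathrm e-1)$ and 2, and we do not know its value. Our construction relies on storage at nodes, and Lemma 2 relies on continuity, so we have not determined the optimal FIFO slowdown for step functions. Finally, Baumann and Köhler [1] also study load-dependent transit times. Our proof does not apply there, because flow entering an arc can slow down flow that is already on it.
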